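# Optimal Black-Box Preconditioning for Gaussian and Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned optimizers only multiply vectors by the preconditioner, whereas preconditioned samplers also call for its square root, which is often unavailable. We determine what the missing square root costs. Consider a $d$-dimensional Gaussian with condition number $\kappa$, and a preconditioner that lowers the condition number to $\chi$ but can only be applied to vectors. We show that, for $d\ge C\kappa^2$, the optimal number of matrix-vector products for drawing one sample is $\Theta((\kappa\chi)^{1/4}\log d)$. This is the geometric mean of the cost with no preconditioner and the cost with a factored one. We also determine, up to constant factors, the trade-off between gradient evaluations and preconditioner applications. The lower bounds hold for all adaptive randomized algorithms, even those given $\sqrt d$ exact samples. In particular, an exact linear solver reduces optimization to one query but leaves sampling at $\Theta(\kappa^{1/4}\log d)$. Finally, we extend the fourth-root dependence on $\kappa$ to log-concave targets with first-order access.

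## 1 Introduction

Preconditioning is the standard remedy for ill-conditioned problems in optimization and Bayesian computation. For sampling, its basic use is to speed up the generation of a random vector with density

$$
\pi(\theta)\propto\exp(-U(\theta)),\qquad U(\theta)\triangleq\tfrac12\theta^\top A\theta,\qquad \theta\in\mathbb R^d, \tag{1}
$$

where $A$ is positive definite with condition number $\kappa$. This task arises in Gaussian process models, Thompson sampling and linear inverse problems.

In large models $A$ cannot be factored, and one works with gradients $\nabla U(v)=Av$. In high dimension a sample then costs $\Theta(\sqrt\kappa\log d)$ gradients (Chewi et al., 2023). Suppose that we also have a matrix $H$ for which the eigenvalues of $HA$ are within a factor $\chi\ll\kappa$ of each other. For optimization, the routine $v\mapsto Hv$ is enough to replace $\sqrt\kappa$ by $\sqrt\chi$.

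The samplers that achieve the same gain need more than this routine. Chow and Saad (2014) use preconditioners in factored form, and the formulas of Pleiss et al. (2020) contain a square root of the preconditioner. Perturbation methods solve a linear system whose right-hand side is drawn from $\mathcal N(0,A)$ through a known decomposition of $A$ (Papandreou and Yuille, 2010). Fox and Parker (2017) turn every matrix-splitting solver into an equally fast sampler, provided that one can draw noise whose covariance is dictated by the splitting.

However, a library solver or a learned linear operator comes with no factor and no noise generator. To our knowledge, it has remained open whether the factor is really needed: **does a black-box preconditioner accelerate sampling as much as it accelerates optimization?**

We show that it does not, and we identify the best possible acceleration. In high dimension and at constant accuracy, the numbers of products are as follows.

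| Access to the preconditioner | Optimization | Sampling |
|---|---|---|
| None | $O(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\log d)$ |
| Products with a factor of $H$ | $O(\sqrt\chi)$ | $O(\sqrt\chi\log d)$ |
| Products with $H$ | $O(\sqrt\chi)$ | $\Theta((\kappa\chi)^{1/4}\log d)$ **(this work)** |

Our algorithm first modifies $H$ so that its inverse is close to an explicit sum of two squares, and then applies two polynomial maps. One parameter exchanges gradients for applications of $H$, and we prove that the resulting trade-off is optimal. The lower bound rests on positivity. On our hard instances, the variance that any algorithm assigns to an eigenvalue $\lambda$ is nearly a sum of squares of rational functions of $\lambda$. The correct variance $1/\lambda$ becomes negative when it is continued to $\lambda<0$, which a sum of squares cannot do.

## 2 Technical Background

**Preliminaries:** A symmetric positive definite matrix $H$ is a preconditioner of *quality* $\chi$ for $A$ if $A\preceq H^{-1}\preceq\chi A$. The two matrices need not commute.

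An *$(n_A,n_H)$-sampler* is a randomized algorithm that knows $d,\kappa,\chi$, makes at most $n_A$ queries $v\mapsto Av$ and at most $n_H$ queries $v\mapsto Hv$, and returns $\theta\in\mathbb R^d$. Queries may be adaptive, arithmetic is exact, and all other computation is free. The sampler has *accuracy* $\varepsilon$ if the law of $\theta$ is within total variation distance $\varepsilon$ of $\mathcal N(0,A^{-1})$ for every admissible pair $(A,H)$. All implicit constants are absolute.

**Polynomial samplers:** For $0<a<b$ and $\eta\in(0,1/2]$, there is a polynomial $r=r_{[a,b],\eta}$ of degree $O(\sqrt{b/a}\,\log(1/\eta))$ such that

$$
1-\eta\le x\,r(x)^2\le1\qquad\text{for }x\in[a,b]. \tag{2}
$$

Lemma S1 gives a proof of this classical fact. Let $X,Y$ be positive definite, with the spectrum of $XY$ in $[a,b]$, and put $S=X^{1/2}YX^{1/2}$. Then $r(XY)=X^{1/2}r(S)X^{-1/2}$ and $Y^{-1}=X^{1/2}S^{-1}X^{1/2}$, so

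$$
(1-\eta)Y^{-1}\preceq r(XY)\,X\,r(XY)^\top\preceq Y^{-1}. \tag{3}
$$

Taking $X=H$ and $Y=A$ turns one draw from $\mathcal N(0,H)$ into an accurate sample with $O(\sqrt\chi\log(d/\varepsilon))$ queries. All the difficulty of the black-box setting lies in that one draw.

**Rational methods:** If all the shifted inverses $(A+tI)^{-1}$ are available, the dependence on $\kappa$ becomes logarithmic (Hale et al., 2008; Liu, 2026). If only $A$ and its exact inverse are available, the extended Krylov method of Druskin and Knizhnerman (1998) approximates $A^{-1/2}v$ in about $\kappa^{1/4}$ steps. The case $\chi=1$ of our upper bound on the total cost is therefore essentially theirs. Replacing the exact inverse by an inner preconditioned solver costs about $\kappa^{1/4}\sqrt\chi$, which gives no gain over $\sqrt\kappa$ once $\chi\ge\sqrt\kappa$.

**Lower bounds for sampling:** Without a preconditioner, Chewi et al. (2023) proved the bounds $\Omega(\min\{\sqrt\kappa,d\})$ and, for $\kappa\le d^{1/5-\delta}$ with fixed $\delta>0$, $\Omega_\delta(\sqrt\kappa\log d)$. Zhou and Suzuki (2026) study the joint dependence on $d$, $\kappa$ and $\varepsilon$ in that model. The proofs of Chewi et al. use a sample to estimate $\operatorname{tr}A^{-1}$. This route is closed here, since $O(\sqrt\chi)$ preconditioned queries estimate that trace to constant accuracy.

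We do use their reduction of adaptive algorithms to Krylov methods on rotation-invariant inputs; see Chen et al. (2026) for a version due to Shamir. Dogariu (2026) combined such a canonical form with Gaussian concentration and polynomial approximation to prove lower bounds for parallel samplers. Our argument shares this outline. What we add is the hard preconditioner, the obstruction for sums of squares with two poles, and the treatment of free samples.

## 3 The Factor-Free Sampler

A polynomial of low degree can imitate a square root only near the top of the spectrum of its argument. We therefore let a polynomial in $A$ handle the directions of high curvature, and a polynomial in $H$ those of low curvature. A threshold $\tau\in[\chi,\kappa]$ divides the work. Define

$$
\phi(\lambda)\triangleq r_{[\tau,\kappa+\tau],1/2}(\lambda+\tau),\qquad
\psi(h)\triangleq r_{[1/\tau,1+1/\tau],1/2}(h+1/\tau).
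$$

These polynomials have degrees $O(\sqrt{\kappa/\tau})$ and $O(\sqrt\tau)$. The algorithm uses the two matrices

$$
P\triangleq H+\phi(A)^2,\qquad W\triangleq\bigl(A\phi(A)\bigr)^2+\psi(H)^2, \tag{4}
$$

which it only applies to vectors.

The matrix $P$ is a damped version of $H$. For $\tau=\kappa$ it is comparable to $H+\rho I$ with $\rho=1/\kappa$, a form of damping that Şimşekli et al. (2018) use for numerical stability. Since $W$ is a sum of two squares, we can draw from $\mathcal N(0,W)$ exactly. We will see that $W$ is within a constant factor of $P^{-1}$, so (3) cheaply converts this draw into one from $\mathcal N(0,P)$. A second use of (3) produces the sample.

> **Algorithm 1: Factor-free sampler**
>
> **Input:** $\kappa$, $\chi$, $\tau\in[\chi,\kappa]$, $\varepsilon\in(0,1/2]$
>
> 1. Set $\eta=\varepsilon/(2\sqrt d)$, $r_1=r_{[1/20,\,3],\eta}$ and $r_2=r_{[1/\chi,\,2],\eta}$.
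> 2. Draw independent $z,z'\sim\mathcal N(0,I)$ and set $\xi=A\phi(A)z+\psi(H)z'$.
> 3. Set $\xi'=P\,r_1(WP)\,\xi$.
> 4. Return $\theta=r_2(PA)\,\xi'$.

Note that the long iteration in line 4 never involves $\psi(H)$. This keeps the number of $H$-queries at its optimal order.

## 4 Theoretical Analysis

We first analyze Algorithm 1, then bound the cost of an arbitrary sampler from below, and finally combine the two results. The proofs are collected in the supplementary document. A pair $(A,H)$ is admissible if it satisfies the following conditions.

**H1.** *The matrix $A$ is symmetric and $I\preceq A\preceq\kappa I$, where $\kappa\ge4$.*

**H2.** *The matrix $H$ is a preconditioner of quality $\chi$ for $A$, where $1\le\chi\le\kappa$.*

The restriction $\chi\le\kappa$ loses nothing, because $I/\kappa$ always has quality $\kappa$. Our first result justifies the intervals in line 1.

**Proposition 1.** *Under H1 and H2, the spectrum of $WP$ lies in $[1/20,3]$, and the spectrum of $PA$ lies in $[1/\chi,2]$.*

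**Theorem 1.** *Under H1 and H2, for every $d$, $\tau\in[\chi,\kappa]$ and $\varepsilon\in(0,1/2]$, Algorithm 1 has accuracy $\varepsilon$ with*

$$
n_A=O\Bigl(\sqrt{\kappa\chi/\tau}\,\log\frac d\varepsilon\Bigr),\qquad n_H=O\Bigl(\sqrt\tau\,\log\frac d\varepsilon\Bigr).
$$

For the lower bound we allow the sampler some help. A sampler *with $k$ free samples* also receives independent $\theta_1,\dots,\theta_k\sim\mathcal N(0,A^{-1})$. It has accuracy $\varepsilon$ if the law of $(\theta_1,\dots,\theta_k,\theta)$ is within total variation distance $\varepsilon$ of $\mathcal N(0,A^{-1})^{\otimes(k+1)}$. The case $k=0$ is the original problem.

The hard instances are

$$
A=O\Lambda O^\top,\qquad H=\chi^{-1}(A-pI)^{-1},\qquad p\triangleq1-1/\chi, \tag{5}
$$

where $O$ is a Haar orthogonal matrix and $\Lambda$ is diagonal with entries in $[1,\kappa]$. They satisfy H2, since $\lambda\le\chi(\lambda-1)+1\le\chi\lambda$ for $\lambda\ge1$. This preconditioner spends all its slack on moving its pole towards the bottom of the spectrum.

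Write $n\triangleq n_A+n_H$, and define

$$
\mathcal L\triangleq\operatorname{span}_{\mathbb R}\{(\lambda-p)^j:-n_H\le j\le n_A\},\qquad
\Phi(\tau)\triangleq\frac{n_A}{\sqrt{\kappa\chi/\tau}}+\frac{n_H}{\sqrt\tau}.
$$

The first lemma describes the output of any sampler in the eigenbasis of $A$.

**Lemma 1.** *Run an $(n_A,n_H)$-sampler with $k$ free samples on (5). Then $(O^\top\theta_1,\dots,O^\top\theta_k,O^\top\theta)$ has the same law as $(x_1,\dots,x_k,x)$, where*

$$
x=\sum_{i=1}^{n+1}q_i(\Lambda)z_i+\sum_{j=1}^k s_j(\Lambda)x_j. \tag{6}
$$

*Here the vectors $z_i\sim\mathcal N(0,I)$ and $x_j\sim\mathcal N(0,\Lambda^{-1})$ are independent. The functions $q_i,s_j\in\mathcal L$ are random and may depend on all these vectors.*

On a large eigenspace, the fresh variance in (6) is close to $\sum_iq_i(\lambda)^2$. The second lemma limits how well such a function can match $1/\lambda$.

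**Lemma 2.** *There are $M\le7(n+1)$ points $\lambda_1,\dots,\lambda_M\in[1,\kappa]$, depending only on $\kappa,\chi,n_A,n_H$, with the following property. For every finite sum $R$ of squares of elements of $\mathcal L$ and every $\tau\in[\chi,\kappa]$,*

$$
\max_{l\le M}|\lambda_lR(\lambda_l)-1|\ge\tfrac1{41}\,e^{-12\Phi(\tau)}.
$$

Using these points as the spectrum of $A$ gives the lower bound.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. If an $(n_A,n_H)$-sampler with $k\le\sqrt d$ free samples has accuracy $1/2$ under H1 and H2, then for every $\tau\in[\chi,\kappa]$,*

$$
\frac{n_A}{\sqrt{\kappa\chi/\tau}}+\frac{n_H}{\sqrt\tau}\ \ge\ \frac1{24}\log\frac{d}{C_0(n+1)^2}. \tag{7}
$$

Theorems 1 and 2 together yield the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under H1 and H2, for $d\ge C\kappa^2$ and accuracy $\varepsilon\in[1/d,1/2]$.*

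*(i) The optimal total number of queries is $\Theta\bigl((\kappa\chi)^{1/4}\log d\bigr)$.*

*(ii) Let $\chi\ge4$. If at most $m$ queries to $H$ are allowed, the optimal number of queries to $A$ is of order*

$$
\begin{cases}
\sqrt\kappa\,\log d, & m\le\sqrt\chi\log d,\\[2pt]
\sqrt{\kappa\chi}\,(\log d)^2/m, & \sqrt\chi\log d\le m\le\sqrt\kappa\log d,\\[2pt]
\sqrt\chi\,\log d, & m\ge\sqrt\kappa\log d.
\end{cases}
$$

*Both statements remain true with up to $\sqrt d$ free samples.*

Part (ii) matters when the two oracles have different prices. The gradient count of a factored preconditioner can be recovered, but only by applying $H$ about as often as an unpreconditioned sampler applies $A$.

The proof of (i) gives the lower bound $\frac1{52}(\kappa\chi)^{1/4}\log\bigl(d/(C_0\sqrt{\kappa\chi})\bigr)$ in every dimension. Our bounds do not match when $d$ is of order $\sqrt{\kappa\chi}$ or smaller, or when $\varepsilon$ is superpolynomially small in $d$. We leave these regimes open. The results also concern worst-case preconditioners: a diagonal $H$, for example, is easy to factor.

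## 5 Applications

**Sampling with a linear solver:** For $\chi=1$, a query to $H$ returns $\arg\min_\theta\{U(\theta)-v^\top\theta\}$. Theorem 3 shows that sampling from gradients and such perturbed optimizations takes $\Theta(\kappa^{1/4}\log d)$ calls, however the perturbations are chosen. Hence there is no black-box reduction from Gaussian sampling to solving linear systems in $A$ with overhead polylogarithmic in $\kappa$ and $d$.

**Markov chains at stationarity:** Consider a chain on $\mathbb R^d$ that preserves $\pi$ and makes at most $b$ queries per transition. Apply Theorem 3 with one free sample, used as the initial state. In the worst case, the chain needs $\Omega((\kappa\chi)^{1/4}\log d/b)$ transitions before its initial and current states are within total variation distance $1/2$ of an independent pair. The cost therefore persists after burn-in.

**Log-concave targets:** We now drop the Gaussian assumption. A query returns either $(U(v),\nabla U(v))$ or $Hv$.

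**H3.** *The potential $U$ is twice continuously differentiable and $\nabla U(0)=0$. For every $\theta$, the pair $(\nabla^2U(\theta),H)$ satisfies H1 and H2.*

Gradients are now nonlinear, so Algorithm 1 does not apply directly. Nevertheless, any first-order sampler can be preconditioned with a fourth-root overhead in $\kappa$.

**Theorem 4.** *Let $\varepsilon\in(0,1/2]$. Suppose that some algorithm using at most $Q\ge1$ first-order queries has accuracy $\varepsilon$ for every $C^2$ potential on $\mathbb R^d$ with minimizer $0$ and Hessian between $I$ and $\frac32\chi I$. Then, under H3, one can sample from $\pi\propto e^{-U}$ with accuracy $2\varepsilon$ using*

$$
O\Bigl(Q\,\chi\,(\kappa\chi)^{1/4}\log\frac{\kappa dQ}{\varepsilon}\Bigr)\quad\text{queries.}
$$

The number $Q$ does not depend on $\kappa$. A preprint of OpenAI (2026) states that, for every fixed $\alpha>0$, $C_\alpha d^\alpha$ queries give accuracy $1/10$ when the minimizer is known and the Hessian lies between $I$ and $2I$. Granting that result, which we use nowhere else, take $\chi\le4/3$ and $C\kappa^2\le d\le\kappa^{O(1)}$. Theorems 3 and 4 then show that the query complexity of the whole class H3, at accuracy $1/5$, is $\kappa^{1/4+o(1)}$.

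## 6 Conclusion

We determined the query complexity of high-dimensional Gaussian sampling with a preconditioner that can only be applied to vectors. The total cost is $\Theta((\kappa\chi)^{1/4}\log d)$, and a one-parameter algorithm attains the optimal trade-off between the two oracles. On a logarithmic scale, a black-box preconditioner gives sampling half the speedup that it gives optimization. The fourth-root dependence on $\kappa$ is also achievable for log-concave targets.

---

# Supplementary Document

The proofs use three standard results, which are collected in Section S8.

## S1 Proof of Proposition 1

By H1 and H2, $\chi^{-1}A^{-1}\preceq H\preceq A^{-1}\preceq I$. Define

$$
S\triangleq(H+I/\tau)^{-1},\qquad P_0\triangleq H+(A+\tau I)^{-1},\qquad W_0\triangleq A^2(A+\tau I)^{-1}+S.
$$

By (2), we have $\frac12P_0\preceq P\preceq P_0$ and $\frac12W_0\preceq W\preceq W_0$. In particular,

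$$
\chi^{-1}A^{-1}\preceq H\preceq P\preceq P_0\preceq2A^{-1},
$$

which proves the claim about $PA$.

Since $P_0\preceq2A^{-1}$ and $P_0\preceq H+I/\tau=S^{-1}$, we have

$$
W_0\preceq A+S\preceq3P_0^{-1}. \tag{S1}
$$

For the reverse inequality, observe that

$$
A-A^2(A+\tau I)^{-1}=(A^{-1}+I/\tau)^{-1}\preceq S.
$$

Hence $A\preceq W_0$, and clearly $S\preceq W_0$. We now use the formula for the parallel sum of positive definite matrices (Anderson and Duffin, 1969):

$$
x^\top(X+Y)^{-1}x=\min_{u+v=x}\bigl(u^\top X^{-1}u+v^\top Y^{-1}v\bigr).
$$

Given $x$, choose $u+v=x$ with $x^\top Sx=u^\top H^{-1}u+\tau\|v\|^2$. Then $u^\top Au\le u^\top H^{-1}u\le x^\top Sx$. Using the same decomposition in the formula for $P_0$ gives

$$
x^\top P_0^{-1}x\le x^\top Sx+v^\top Av\le x^\top Sx+2x^\top Ax+2u^\top Au\le5\,x^\top W_0x. \tag{S2}
$$

By (S1), $W\preceq3P_0^{-1}\preceq3P^{-1}$. By (S2), $W\succeq\frac1{10}P_0^{-1}\succeq\frac1{20}P^{-1}$. ∎

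## S2 Proof of Theorem 1

All the vectors in Algorithm 1 are centered Gaussians, and $\operatorname{Cov}(\xi)=W$. Proposition 1 and (3) with $(X,Y)=(W,P)$ give

$$
(1-\eta)P\preceq\operatorname{Cov}(\xi')\preceq P.
$$

Applying (3) again with $(X,Y)=(P,A)$ gives

$$
(1-2\eta)A^{-1}\preceq\operatorname{Cov}(\theta)\preceq A^{-1}.
$$

The eigenvalues $\rho_i$ of $A^{1/2}\operatorname{Cov}(\theta)A^{1/2}$ therefore lie in $[1-2\eta,1]\subset[1/2,1]$. The Kullback–Leibler divergence of the law of $\theta$ from $\pi$ is

$$
\tfrac12\sum_i(\rho_i-1-\log\rho_i)\le\tfrac12\sum_i(1-\rho_i)^2\le2d\eta^2=\varepsilon^2/2.
$$

Pinsker's inequality yields the accuracy.

A product with $P$ or $W$ uses $O(\sqrt{\kappa/\tau})$ queries to $A$. A product with $P$ uses one query to $H$, and a product with $W$ uses $O(\sqrt\tau)$. Line 2 costs no more than a product with $W$. Line 3 uses $O(\log(d/\varepsilon))$ products with $P$ and $W$. Line 4 uses $O(\sqrt\chi\log(d/\varepsilon))$ products with $P$ and $A$. Adding these counts and using $\chi\le\tau$ completes the proof. ∎

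## S3 Proof of Lemma 1

We reveal $O$ gradually. At each stage we hold two subspaces $E',E$ and an isometry from $E'$ onto $E$. We maintain the property that, given everything revealed so far, $O$ is uniform among the orthogonal matrices that extend this isometry.

By the invariance of the Haar measure, such an $O$ restricts to a uniform isometry from $E'^\perp$ onto $E^\perp$. Let $v\in E^\perp$ be a unit vector determined by the revealed information. Then $O^\top v$ is uniform on the unit sphere of $E'^\perp$, and after it is revealed, the property holds for the enlarged subspaces. The same applies to revealing $Ov'$ for a unit vector $v'\in E'^\perp$. We may thus generate the whole run from these conditional laws.

First reveal the random seed of the sampler and the vectors $x_j=O^\top\theta_j$. These vectors are independent of $O$ and of each other, with law $\mathcal N(0,\Lambda^{-1})$. Then reveal $\theta_j=Ox_j$, so that $E'=\operatorname{span}(x_1,\dots,x_k)$. Let $z_1,\dots,z_{n+1}$ be fresh independent standard Gaussian vectors.

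We process the $i$-th query $v$ as follows.

1. Let $v_\perp$ be the projection of $v$ on $E^\perp$, and let $\Pi$ be the projector on $E'^\perp$. If $v_\perp\ne0$, set $O^\top v_\perp=\|v_\perp\|\,\Pi z_i/\|\Pi z_i\|$. This has the correct conditional law. Now $O^\top v$ is known and belongs to $E'+\mathbb Rz_i$.
2. Compute $v'=\Lambda O^\top v$ for an $A$-query, or $v'=\chi^{-1}(\Lambda-pI)^{-1}O^\top v$ for an $H$-query.
3. Reveal $Ov'$, using independent randomness if needed. This is the answer to the query.

In this process $E'$ gains at most the vectors $z_i$ and $v'$. Multiplication by $\lambda=(\lambda-p)+p$ raises the highest power of $\lambda-p$ by at most one. An $H$-query lowers the lowest power by at most one. By induction, after $j_A$ queries to $A$ and $j_H$ queries to $H$, every vector of $E'$ has the form (6) with powers between $-j_H$ and $j_A$.

Finally, apply step 1 to the output $\theta$, using $z_{n+1}$. Then $O^\top\theta\in E'+\mathbb Rz_{n+1}$, which proves (6). ∎

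## S4 Proof of Lemma 2

**Change of variable.** The function $F(\lambda)\triangleq\lambda R(\lambda)-1$ is a real linear combination of $(\lambda-p)^j$ for $-\beta\le j\le\alpha$, where $\alpha\triangleq2n_A+1$ and $\beta\triangleq2n_H$. Put

$$
\lambda(w)\triangleq\frac{1+\kappa w^2}{1+w^2},\qquad a\triangleq\bigl(\chi(\kappa-1)+1\bigr)^{-1/2},\qquad f(w)\triangleq F(\lambda(w)).
$$

Real values of $w$ are mapped into $[1,\kappa]$, and

$$
\lambda(w)-p=(\kappa-p)\,\frac{w^2+a^2}{w^2+1}.
$$

Hence $f$ is even, and it equals a real polynomial of degree at most $2(\alpha+\beta)$ divided by $(w^2+1)^\alpha(w^2+a^2)^\beta$. Write $\|f\|\triangleq\sup_{w\in\mathbb R}|f(w)|$, which is finite.

**Choice of the points.** By Lemma S2, for real $w$,

$$
|f'(w)|\le\omega(w)\|f\|,\qquad\omega(w)\triangleq\frac{2\alpha}{w^2+1}+\frac{2\beta a}{w^2+a^2}.
$$

We have $\int_0^\infty\omega=\pi(2n+1)$. Cut $[0,\infty)$ into $M\triangleq\lceil\pi(2n+1)\rceil\le7(n+1)$ intervals of equal $\omega$-mass. Let $w_l$ bisect the mass of the $l$-th interval, and set $\lambda_l\triangleq\lambda(w_l)$. These points do not depend on $R$ or $\tau$.

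Every $w\ge0$ is separated from some $w_l$ by mass at most $1/2$, so $|f(w)|\le|f(w_l)|+\|f\|/2$. Since $f$ is even,

$$
\max_l|F(\lambda_l)|\ge\|f\|/2. \tag{S3}
$$

**Continuation to a negative point.** Let

$$
b(w)\triangleq\Bigl(\frac{w-\mathrm i}{w+\mathrm i}\Bigr)^\alpha\Bigl(\frac{w-\mathrm ia}{w+\mathrm ia}\Bigr)^\beta.
$$

The rational function $fb$ has no pole in the closed upper half-plane and is bounded at infinity. Also, $|b|=1$ on $\mathbb R$. By the maximum principle, $|fb|\le\|f\|$ in that half-plane.

Take $y\in[\sqrt{2/\kappa},\,1/\sqrt2]$. This interval is nonempty because $\kappa\ge4$. Then

$$
\lambda(\mathrm iy)=\frac{1-\kappa y^2}{1-y^2}<0\le p.
$$

At this real point $R$ is finite and nonnegative, being a sum of squares. Therefore $f(\mathrm iy)\le-1$.

Since $a\le\kappa^{-1/2}$, both $y$ and $a/y$ are at most $1/\sqrt2$. On $[0,1/\sqrt2]$ we have $\log\frac{1+u}{1-u}\le3u$, so

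$$
\|f\|\ge|b(\mathrm iy)|=\Bigl(\frac{1-y}{1+y}\Bigr)^\alpha\Bigl(\frac{1-a/y}{1+a/y}\Bigr)^\beta\ge\exp\bigl(-3\alpha y-3\beta a/y\bigr). \tag{S4}
$$

Let $y_0\triangleq\sqrt{\tau/(\kappa\chi)}\in[\kappa^{-1/2},1]$, and choose $y$ as the point of $[\sqrt{2/\kappa},1/\sqrt2]$ nearest to $y_0$. Then $y_0/\sqrt2\le y\le\sqrt2\,y_0$. Since $a\le\sqrt{2/(\kappa\chi)}$, we also have $a/y\le2/\sqrt\tau$. Consequently,

$$
3\alpha y+3\beta a/y\le3+6\sqrt2\,n_Ay_0+12\,n_H/\sqrt\tau\le3+12\,\Phi(\tau).
$$

The result follows from (S3), (S4) and $2e^3<41$. ∎

## S5 Proof of Theorem 2

Take $C_0=5000^2$. We may assume $d\ge C_0(n+1)^2$, since otherwise (7) is trivial.

Let $\lambda_1,\dots,\lambda_M$ be given by Lemma 2, and put $D\triangleq\lfloor d/M\rfloor$. Let $\Lambda$ consist of the $M$ blocks $\lambda_lI_D$, with any remaining diagonal entries equal to $1$. We write $v^{(l)}\in\mathbb R^D$ for the $l$-th block of a vector $v$.

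We have $D\ge d/(14(n+1))\ge2\sqrt d\ge2k$. Hence $D'\triangleq D-k\ge d/(28(n+1))$. Put $t\triangleq\sqrt{2\log(16M)}$, which is at most $\sqrt{10(n+1)}$, and define

$$
\delta\triangleq\frac{\sqrt{n+1}+t}{\sqrt{D'}}\le\frac{23(n+1)}{\sqrt d}\le\frac1{10}. \tag{S5}
$$

Run the sampler on (5) and use the representation of Lemma 1. Let $\Pi_l$ be the projector of $\mathbb R^D$ on the orthogonal complement of $x_1^{(l)},\dots,x_k^{(l)}$. It has rank $D'$ almost surely.

**Consequence of accuracy.** Consider the event

$$
\mathcal E_1:\qquad(1-\delta)\sqrt{D'}\le\sqrt{\lambda_l}\,\|\Pi_lx^{(l)}\|\le(1+\delta)\sqrt{D'}\quad\text{for all }l.
$$

It depends only on $(x_1,\dots,x_k,x)$. If this tuple had the law $\mathcal N(0,\Lambda^{-1})^{\otimes(k+1)}$, the middle term would be the norm of a standard Gaussian vector in dimension $D'$. By Lemma S3 with one column, $\mathcal E_1$ would then fail with probability at most $2Me^{-t^2/2}=1/8$.

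The sampler has accuracy $1/2$ for each $O$. Rotating by $O^\top$ and averaging over $O$ shows that the actual law of the tuple is within total variation distance $1/2$ of this product law. Thus $\mathbb P(\mathcal E_1)\ge3/8$.

**Consequence of the canonical form.** Let $Z_l$ be the matrix with columns $z_1^{(l)},\dots,z_{n+1}^{(l)}$. Put $q\triangleq(q_1,\dots,q_{n+1})^\top$ and $R\triangleq\sum_iq_i^2$. On the $l$-th block $\Lambda$ is a scalar, so $\Pi_l$ removes the second sum in (6), and

$$
\Pi_lx^{(l)}=\Pi_lZ_l\,q(\lambda_l).
$$

Given $x_1,\dots,x_k$, the matrix $\Pi_lZ_l$ is a standard Gaussian $D'\times(n+1)$ matrix in an orthonormal basis of the range of $\Pi_l$. By Lemma S3, with probability at least $7/8$, all the singular values of all these matrices lie in $[(1-\delta)\sqrt{D'},(1+\delta)\sqrt{D'}]$. Call this event $\mathcal E_2$.

Singular value bounds hold simultaneously for all coefficient vectors, so the dependence of $q$ on the $z_i$ causes no difficulty. On $\mathcal E_2$,

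$$
(1-\delta)\sqrt{D'R(\lambda_l)}\le\|\Pi_lx^{(l)}\|\le(1+\delta)\sqrt{D'R(\lambda_l)}\quad\text{for all }l.
$$

**Conclusion.** The event $\mathcal E_1\cap\mathcal E_2$ has probability at least $1/4$. Any outcome in it provides a sum of squares $R$ with

$$
\max_l|\lambda_lR(\lambda_l)-1|\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2-1\le5\delta\le\frac{115(n+1)}{\sqrt d}.
$$

Lemma 2 now gives $e^{12\Phi(\tau)}\ge\sqrt d/(5000(n+1))$, which is (7). ∎

## S6 Proof of Theorem 3

Write $\ell\triangleq\log d$ and note that $\log(d/\varepsilon)\le2\ell$. The upper bounds below ignore the free samples, and the lower bounds allow them.

**Part (i).** Let $N\triangleq(\kappa\chi)^{1/4}$ and $\tau=N^2\in[\chi,\kappa]$. Theorem 1 gives the upper bound.

A sampler with at most $T$ queries in total is a $(T,T)$-sampler. Put $u\triangleq2T/N$, so that $2T+1\le N(u+1)\le Ne^u$. By (7),

$$
24u\ge\log\frac d{C_0N^2}-2u,\qquad\text{so}\qquad T\ge\frac N{52}\log\frac d{C_0\sqrt{\kappa\chi}}.
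$$

If $d\ge C_0^2\kappa^2$, this is at least $N\ell/104$.

**Part (ii), upper bound.** Let $\tau_m$ be the point of $[\chi,\kappa]$ nearest to $(m/\ell)^2$. The claimed order is $\sqrt{\kappa\chi/\tau_m}\,\ell$. Let $C_1\ge1$ be such that Algorithm 1 makes at most $C_1\sqrt\tau\,\ell$ queries to $H$.

If $m\ge C_1\sqrt\chi\,\ell$, run it with $\tau=\min\{\kappa,(m/(C_1\ell))^2\}$. This respects the budget, and $\tau\ge\tau_m/C_1^2$.

Otherwise $\tau_m\le C_1^2\chi$. In this case return $r_{[1,\kappa],\eta}(A)z$ with $z\sim\mathcal N(0,I)$ and $\eta=\varepsilon/(2\sqrt d)$. This uses $O(\sqrt\kappa\,\ell)$ queries to $A$ and none to $H$. It is accurate by the calculation in Section S2.

**Part (ii), lower bound.** We may assume $n_A\le\sqrt\kappa\,\ell$, since otherwise there is nothing to prove. If $C$ is large enough, then $d\ge C\kappa^2$ and $n\le2\sqrt\kappa\,\ell$ imply

$$
\frac d{C_0(n+1)^2}\ge\frac{\sqrt d}{9C_0\ell^2}\ge d^{1/4}.
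$$

The right-hand side of (7) is then at least $\ell/96$.

First restrict the sampler to the instances with $I\preceq A\preceq\chi I$ and $H=I/\chi$. They are admissible, and their $H$-queries can be answered without an oracle. We obtain an $(n_A,0)$-sampler for condition number $\chi\ge4$. Theorem 2, with both $\kappa$ and $\tau$ replaced by $\chi$, gives

$$
n_A\ge\sqrt\chi\,\ell/96. \tag{S6}
$$

Now let $\tau\triangleq192^2\tau_m$. If $\tau>\kappa$, then (S6) already has the claimed order. If $\tau\le\kappa$, then $\tau_m<\kappa$, so $m\le\sqrt{\tau_m}\,\ell\le\sqrt\kappa\,\ell$ and $m/\sqrt\tau\le\ell/192$. Inequality (7) with $n_H=m$ gives $n_A\ge\sqrt{\kappa\chi/\tau}\,\ell/192$, as required. ∎

## S7 Proof of Theorem 4

Put $K\triangleq H^{-1}$ and $L\triangleq\kappa\chi\ge4$, so that $I\preceq K\preceq LI$. We use gradients to apply $K$ approximately, build an approximation of $K^{-1/2}$, and then hide the evaluation errors in a small random perturbation.

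**Step 1: products with $K$.** Given $v$, set $x_0=0$ and

$$
x_{j+1}=x_j+\nabla U(v-Hx_j).
$$

Let $e_j\triangleq v-Hx_j$. Since $\nabla U(0)=0$, we have $\nabla U(e_j)=A_je_j$ with $A_j\triangleq\int_0^1\nabla^2U(se_j)\,ds$. By H3, $K/\chi\preceq A_j\preceq K$. Therefore

$$
K^{1/2}e_{j+1}=(I-H^{1/2}A_jH^{1/2})\,K^{1/2}e_j,
$$

and the matrix in parentheses has norm at most $1-1/\chi$. It follows that

$$
\|x_j-Kv\|=\|Ke_j\|\le L\exp(-j/\chi)\|v\|.
$$

For any $\zeta\in(0,1)$, we can thus compute $Kv$ to error $\zeta\|v\|$ with $O(\chi\log(L/\zeta))$ queries.

**Step 2: an approximate square root.** Let $s\triangleq\sqrt L$ and $h\triangleq1/\lambda$. Splitting the integral for $\lambda^{-1/2}$ at $s$ gives

$$
\lambda^{-1/2}=\frac1\pi\int_s^\infty\frac{t^{-1/2}}{\lambda+t}\,dt+\frac h\pi\int_0^s\frac{t^{-3/2}}{h+1/t}\,dt.
$$

Lemma S1 applies to the first integral in the variable $\lambda+s\in[1+s,L+s]$. It applies to the second in the variable $h+1/s\in[1/s,1+1/s]$. In both intervals the ratio of the endpoints is at most $1+s$.

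With $\eta=1/20$, we obtain polynomials $p_+,p_-$ of degree at most $T=O(L^{1/4})$, where $T\ge1$, such that on $[1,L]$,

$$
0\le p_+(\lambda)\le1,\qquad\tfrac{19}{20}\le\sqrt\lambda\,\bigl(p_+(\lambda)+p_-(1/\lambda)\bigr)\le1.
$$

The symmetric matrix $B\triangleq p_+(K)+p_-(H)$ then satisfies $\|K^{1/2}B-I\|\le1/20$.

**Step 3: products with $B$.** Let $v$ be a unit vector. We compute $p_-(H)v$ exactly. For the other term, write $p_+(K)=\sum_{j\le T}c_j\mathsf T_j(Y)$, where $\mathsf T_j$ are the Chebyshev polynomials and

$$
Y\triangleq\frac{2K-(L+1)I}{L-1}.
$$

We have $\|Y\|\le1$ and $|c_j|\le2$. By Step 1, we can compute $Yu$ to error $\zeta\|u\|$.

Run the recurrence $u_0=v$, $u_1=Yu_0$, $u_{j+1}=2Yu_j-u_{j-1}$ with these inexact products. Forming $u_{j+1}$ introduces an error $\rho_j$ with $\|\rho_j\|\le2\zeta\|u_j\|$. By linearity,

$$
u_j-\mathsf T_j(Y)v=\sum_{i<j}\mathsf U_{j-1-i}(Y)\rho_i,
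$$

where the Chebyshev polynomials of the second kind satisfy $\|\mathsf U_i(Y)\|\le i+1$.

If $4\zeta T^2\le1$, induction on $j\le T$ shows that this error is at most $4\zeta j^2$ and that $\|u_j\|\le2$. Hence we can compute $Bv$ to error $8\zeta T^3$ with $O(T\chi\log(L/\zeta))$ queries.

**Step 4: an ideal sampler.** Let $G$ be a $d\times d$ standard Gaussian matrix, and set

$$
\tilde B\triangleq B+\gamma G,\qquad\gamma\triangleq\frac{\varepsilon}{40d\sqrt L}.
$$

Since $\mathbb E\|G\|\le d$, Markov's inequality gives $\|G\|\le2d/\varepsilon$ with probability at least $1-\varepsilon/2$. On this event, the singular values of $K^{1/2}\tilde B$ lie in $[0.9,1.1]$.

Put $c\triangleq\sqrt\chi/0.9$ and $V(y)\triangleq U(c\tilde By)$. On the same event, $V$ has minimizer $0$ and

$$
I\preceq\nabla^2V\preceq(1.1/0.9)^2\chi I\preceq\tfrac32\chi I.
$$

Run the given algorithm on $V$, allowing it at most $Q$ queries, and map its output $y$ to $c\tilde By$. The result is within total variation distance $3\varepsilon/2$ of $\pi$. This ideal run makes at most $Q$ queries to $U$ and at most $2Q+1$ products with $\tilde B$ or $\tilde B^\top$.

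**Step 5: simulating the ideal run.** We generate these products one at a time, without forming $\tilde B$. Let $E$ be the span of the vectors already multiplied by $\tilde B$, and $E'$ the span of those already multiplied by $\tilde B^\top$. By linearity, it suffices to treat a new product $\tilde Bv$ with $v$ a unit vector in $E^\perp$. Products with $\tilde B^\top$ are handled in the same way, since $B$ is symmetric.

The projection of $\tilde Bv$ on $E'$ is determined by the earlier answers. Given these answers, the block of $G$ that maps $E^\perp$ to $E'^\perp$ is still standard Gaussian. This follows by induction, because each new product reveals one column or one row of that block in suitable orthonormal bases.

Thus, if $\Pi$ is the projector on $E'^\perp$, the conditional law of $\Pi\tilde Bv$ is $\mathcal N(\Pi Bv,\gamma^2\Pi)$. We draw from this law with $Bv$ replaced by its approximation from Step 3. This changes the conditional law by at most $8\zeta T^3/\gamma$ in total variation.

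Coupling the two runs step by step, they differ with probability at most $(2Q+1)\,8\zeta T^3/\gamma$. Choose

$$
\zeta\triangleq\frac{\varepsilon\gamma}{16(2Q+1)T^3}.
$$

Then $4\zeta T^2\le1$, the total error is at most $2\varepsilon$, and $\log(L/\zeta)=O(\log(\kappa dQ/\varepsilon))$. The query count follows from Step 3. ∎

## S8 Technical Lemmas

**Lemma S1.** *Let $0<a<b$ and $\eta\in(0,1/2]$. Let $g(x)=\int(x+t)^{-1}\mu(dt)$ be finite on $[a,b]$, where $\mu$ is a positive measure on $[0,\infty)$. Then some polynomial $r$ of degree $O(\sqrt{b/a}\,\log(1/\eta))$ satisfies $(1-\eta)g\le r\le g$ on $[a,b]$. In particular, (2) holds.*

*Proof.* Put $y(x)\triangleq(b+a-2x)/(b-a)$. For $t\ge0$, the function

$$
r_t(x)\triangleq\frac1{x+t}\Bigl(1-\frac{\mathsf T_m(y(x))}{\mathsf T_m(y(-t))}\Bigr)
$$

is a polynomial in $x$ of degree less than $m$. On $[a,b]$ we have $|\mathsf T_m(y(x))|\le1$, while

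$$
\mathsf T_m(y(-t))\ge\mathsf T_m(y(0))\ge\tfrac12\Bigl(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Bigr)^m\ge\tfrac12e^{2m\sqrt{a/b}}.
$$

Hence some $m=O(\sqrt{b/a}\,\log(1/\eta))$ gives $|(x+t)r_t(x)-1|\le\eta/2$ for all $t\ge0$ and $x\in[a,b]$.

The integral $r\triangleq(1+\eta/2)^{-1}\int r_t\,\mu(dt)$ therefore converges on $[a,b]$ and satisfies the required bounds. It is a polynomial of degree less than $m$, by Lagrange interpolation at $m$ fixed points of $[a,b]$.

For (2), apply the result with $\eta/2$ to $x^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(x+t)^{-1}dt$. ∎

**Lemma S2** (Borwein and Erdélyi, 1996). *Let $a_1,\dots,a_m>0$, not necessarily distinct. Let $f(w)=g(w)/\prod_{j=1}^m(w^2+a_j^2)$, where $g$ is a real polynomial of degree at most $2m$. Then, for every real $w$,*

$$
|f'(w)|\le\Bigl(\sum_{j=1}^m\frac{2a_j}{w^2+a_j^2}\Bigr)\sup_{u\in\mathbb R}|f(u)|.
$$

**Lemma S3** (Davidson and Szarek, 2001). *Let $Z$ be a $D\times m$ matrix with independent standard Gaussian entries, where $D\ge m$. For every $t>0$, with probability at least $1-2e^{-t^2/2}$, all the singular values of $Z$ lie in $[\sqrt D-\sqrt m-t,\ \sqrt D+\sqrt m+t]$.*
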